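\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{Threshold Counting and a Short Proof of the Linear Flip Bound\\ for Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

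\begin{document}
\maketitle

\begin{abstract}
Chen and Xia proved that the Gauss--Southwell and steepest single-flip
rules solve $Ax-|x|=b$ within $\lfloor s\kappa(1+r)/(1-r)\rfloor$ flips.
Here $s$ is the support size of the solution, $\kappa$ is the ratio of
the positive polarity bounds, and $r=\|A^{-1}\|_\infty<1$. We give a
short, self-contained proof with the same hypotheses and the same
constant. It bounds the total size of the flips below a threshold $t$ and
integrates this bound against $dt/t^2$. The argument needs neither the
concave counting function of the original proof nor the amplitude
monotonicity of the later one. One additional inequality replaces
$(1+r)/(1-r)$ by $1+\ln\frac{1+r}{1-r}$. It also gives at most
$2s\kappa\ln(2\kappa)$ flips with no condition on $r$, which answers a
question of Chen and Xia. We also shorten the proof of their exponential
separation from the least-index rule.
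\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; single flip;
Gauss--Southwell; steepest ascent; threshold counting.

\section{Introduction}\label{sec:introduction}
Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation
(AVE) asks for a vector $x$ with
\begin{equation}\label{eq:ave}
 Ax-|x|=b,
\end{equation}
where $|x|$ has entries $|x_i|$. The problem includes linear
complementarity problems and is NP-hard in general
\cite{mang2007,mame2006}. It becomes linear once the signs of a solution
are known. A single-flip method guesses these signs, solves the
resulting linear system, and reverses one sign that disagrees with the
computed vector. Rohn's sign-accord algorithm \cite{rohn2009} always
reverses the first such sign.

Chen and Xia \cite{cx1} showed that this choice can cost $2^{n-1}-1$
flips, and they analyzed two greedy alternatives. Their main theorem
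\cite[Theorem~4.7]{cx1} bounds the number of Gauss--Southwell or steepest
flips by $\lfloor s\kappa(1+r)/(1-r)\rfloor$. Its proof locates an
extremal coordinate of an auxiliary resolvent vector, sorts the solution
amplitudes, and measures progress by a concave piecewise linear function
built from their partial sums.

A manuscript of December 2026 by the same authors gives a second proof
for the Gauss--Southwell rule, in a weighted form
\cite[Theorem~4.10]{cx2}. It shows by a case analysis that the largest
incorrectly signed amplitude never increases, and then sums by parts.
That manuscript also proves the bound $n2^{1+4r/(1-r)^2}$ for the
Gauss--Southwell rule without any polarity assumption
\cite[Theorem~4.3]{cx2}. This is a different statement, which we do not
treat.

Both proofs of the polarity bound put the amplitudes in order, either by
sorting them or by proving that they decrease along the trajectory. Our
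observation is that no order is needed. All flips of size at most $t$ are
paid for by the potential gap that remains when the first of them is
made, and at that moment only small amplitudes have incorrect signs.

The contributions are the following.
\begin{itemize}
 \item We prove the full theorem, for both rules, from one linear
 identity, the triangle inequality, and the integral
 $\int_a^\infty a\,t^{-2}\,dt=1$.

 \item We use the same integral to obtain a logarithmic dependence on
 $1/(1-r)$, and a linear bound under polarity alone. The latter is listed
 as an open question in \cite[Section~6.3]{cx1}.

 \item We simplify the exponential instance of \cite{cx1}, so that its
 analysis needs no inductive magnitude estimates.
\end{itemize}

Several ingredients are borrowed. The potential and its transition
identity are due to Chen and Xia \cite{cx1}, and we repeat their short
derivation. Comparing the gain of a pivot with the remaining gap goes
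back at least to Ye \cite{ye2011} and Kitahara--Mizuno \cite{kimi2013}.
Lemma~\ref{lem:residual} is the standard residual estimate for a
contraction, whose analogue for policy iteration is used by Scherrer
\cite{sche2016}. Recovering a count by integrating a truncated sum
against $dt/t^2$ is known in queueing theory as the work integral number
equality; see \cite{sgh2020} and \cite[Section~4.1.1]{sgm2021}. No proof
below relies on a cited result.

Section~\ref{sec:preliminaries} fixes the notation, and
Section~\ref{sec:linear} contains the whole proof of the main theorem.
Sections~\ref{sec:refinements} and~\ref{sec:lower} give the sharper
bounds and the lower bounds. Section~\ref{sec:comparison} compares the
three proofs, and Section~\ref{sec:conclusion} concludes.

\section{Definitions and preliminaries}\label{sec:preliminaries}
Let $[n]=\{1,\ldots,n\}$ and $a_+=\max\{a,0\}$. The all-ones vector is
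$\one$, and $e_i$ is the $i$th unit vector. A \emph{signature} is an
element $z$ of $\cZ=\{-1,1\}^n$, and $Z=\Diag(z)$. Following \cite{cx1},
its \emph{candidate}, \emph{potential}, and \emph{polarity vector} are
\[
 x(z)=(A-Z)^{-1}b,\qquad F(z)=z^Tx(z),\qquad p(z)=\one+(A-Z)^{-T}z.
\]

\begin{assumption}[Sign regularity and positive polarity]\label{ass:polarity}
Every $A-Z$ is nonsingular, and there are constants $0<\alpha\le\beta$
with $\alpha\le p_i(z)\le\beta$ for all $i\in[n]$ and $z\in\cZ$. We put
$\kappa=\beta/\alpha$.
\end{assumption}

The mismatch set and the largest mismatch at $z$ are
\[
 \cV_z=\{i\in[n]:z_ix_i(z)<0\},\qquad
 m(z)=\max_{i\in[n]}\,(-z_ix_i(z))_+ .
\]
If $\cV_z=\varnothing$, then $Zx(z)=|x(z)|$, so $x(z)$
solves~\eqref{eq:ave} and the method stops. Otherwise it reverses one
sign $z_i$ with $i\in\cV_z$. The two \emph{greedy} rules choose $i$ as
follows, with ties broken arbitrarily.

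\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Gauss--Southwell rule:} choose $i\in\cV_z$ with $|x_i(z)|=m(z)$.

\smallskip
\textbf{Steepest rule:} choose $i\in\cV_z$ whose flip gives the largest
value of $F$.
\end{minipage}}
\end{center}

We write $z^{(0)},z^{(1)},\ldots$ for the signatures visited, $K$ for the
number of flips, and $m_k=m(z^{(k)})$. For either rule we call $m_k$ the
\emph{size} of flip $k$.

\section{The linear bound by threshold counting}\label{sec:linear}
Assumption~\ref{ass:polarity} is in force throughout this section.

\subsection{Potential gain and remaining gap}
One identity \cite[Lemma~3.5]{cx1} gives both the gain of a flip and the
gap that remains.

\begin{lemma}[Transition identity]\label{lem:transition}
For all $z,z'\in\cZ$,
\begin{equation}\label{eq:transition}
 F(z')-F(z)=\sum_{i=1}^n p_i(z')\,(z_i'-z_i)\,x_i(z).
\end{equation}
\end{lemma}

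\begin{proof}
The candidates $x=x(z)$ and $x'=x(z')$ satisfy $(A-Z')(x'-x)=(Z'-Z)x$.
Hence
\[
 F(z')-F(z)=(z'-z)^Tx+(z')^T(x'-x)
 =\bigl(\one+(A-Z')^{-T}z'\bigr)^T(Z'-Z)x. \qedhere
\]
\end{proof}

By~\eqref{eq:transition}, a Gauss--Southwell flip at $z$ raises $F$ by at
least $2\alpha m(z)$, and a steepest flip raises it by no less. Thus
every flip of either rule satisfies
\begin{equation}\label{eq:gain}
 F(z^{(k+1)})-F(z^{(k)})\ge2\alpha m_k>0.
\end{equation}
No signature can recur, so $K$ is finite and $x^*=x(z^{(K)})$
solves~\eqref{eq:ave}. Let $u_i=|x_i^*|$ be its amplitudes, let $s$ be
the number of nonzero ones, and let $D(z)=\{i:z_ix_i^*<0\}$ be the set of
incorrect signs. Since $z_i^{(K)}x_i^*=u_i$,
identity~\eqref{eq:transition} for the pair $(z^{(K)},z)$ reads
\begin{equation}\label{eq:gap}
 G(z):=F(z^{(K)})-F(z)=2\sum_{i\in D(z)}p_i(z)u_i .
\end{equation}

\subsection{Counting the flips below a threshold}
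The residual of a candidate in~\eqref{eq:ave} has infinity norm $2m(z)$.
Under contraction, this limits the amplitudes whose signs can be
incorrect.

\begin{lemma}[Residual estimate]\label{lem:residual}
Let $r=\|A^{-1}\|_\infty<1$ and $L=(1+r)/(1-r)$. Then $x^*$ is the only
solution of~\eqref{eq:ave}, and $u_i\le Lm(z)$ for all $z\in\cZ$ and
$i\in D(z)$.
\end{lemma}

\begin{proof}
Put $x=x(z)$ and $E=\|x-x^*\|_\infty$. From
\[
 A(x-x^*)=(Zx-|x|)+(|x|-|x^*|)
\]
we get $E\le r(2m(z)+E)$, that is, $E\le(L-1)m(z)$. For $i\in D(z)$,
therefore,
\[
 u_i=-z_ix_i^*\le-z_ix_i+E\le Lm(z).
\]
Any solution equals $x(z)$ for some $z$ with $m(z)=0$, and then $E=0$.
\end{proof}

\begin{theorem}[Linear flip bound of Chen and Xia]\label{thm:linear}
Suppose that Assumption~\ref{ass:polarity} holds and
$r=\|A^{-1}\|_\infty<1$. For every initial signature and every choice
among ties, the Gauss--Southwell and steepest rules reach the unique
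solution of~\eqref{eq:ave} after
\[
 K\le\left\lfloor s\kappa\,\frac{1+r}{1-r}\right\rfloor
\]
flips.
\end{theorem}

\begin{proof}
For $t>0$, let
\[
 W(t)=\sum_{k<K:\ m_k\le t}m_k
\]
be the total size of the flips of size at most $t$. If there are such
flips, let $j$ be the first. Summing~\eqref{eq:gain} over $j\le k<K$
gives
\begin{equation}\label{eq:first}
 2\alpha W(t)\le G(z^{(j)}),\qquad m(z^{(j)})\le t.
\end{equation}
By Lemma~\ref{lem:residual}, every $i\in D(z^{(j)})$ has $0<u_i\le Lt$.
Hence~\eqref{eq:gap} yields
\begin{equation}\label{eq:threshold}
 W(t)\le\kappa\sum_{i:\ 0<u_i\le Lt}u_i ,
\end{equation}
which also holds if there is no such flip.

Integrate~\eqref{eq:threshold} against $dt/t^2$ over $(0,\infty)$. On the
left, each flip contributes $\int_{m_k}^\infty m_kt^{-2}\,dt=1$. On the
right, each nonzero amplitude contributes
$\kappa\int_{u_i/L}^\infty u_it^{-2}\,dt=\kappa L$. Thus
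$K\le s\kappa L$, and $K$ is an integer.
\end{proof}

\begin{remark}[The weighted form]\label{rem:weighted}
The argument also proves \cite[Theorem~4.10]{cx2}. There the equation is
$x-C|x|=d$ with $\|C\|_\infty\le r<1$ and $C$ possibly singular. For a
weight vector $w$ one takes $x(z)=(I-CZ)^{-1}d$, $F(z)=w^TZx(z)$, and
$p(z)=(I-C^TZ)^{-1}w$. Identity~\eqref{eq:transition} follows from
$(I-Z'C)(Z'x'-Zx)=(Z'-Z)x$, and Lemma~\ref{lem:residual} from
$x-x^*=C(Zx-|x^*|)$. If $0<\alpha\le p_i(z)\le\beta_i$, keeping
$\beta_i/\alpha$ inside the sum in~\eqref{eq:threshold} gives
$K\le(L/\alpha)\sum_{u_i>0}\beta_i$.
\end{remark}

\section{A smaller coefficient and a polarity-only linear bound}\label{sec:refinements}
The proof of the main theorem is now complete. It charges each incorrect
sign its full amplitude. The next lemma caps this charge at the
threshold, and the same integral then gives stronger results.

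\begin{lemma}[Truncated gap]\label{lem:truncated}
Under Assumption~\ref{ass:polarity}, if $m(z)\le t$, then
\begin{equation}\label{eq:truncated}
 G(z)\le2\beta\sum_{i\in D(z)}\min\{u_i,t\}.
\end{equation}
\end{lemma}

\begin{proof}
Obtain $z'$ from $z$ by reversing the signs in $S=\{i\in D(z):u_i>t\}$.
Since $-z_ix_i(z)\le t$, identity~\eqref{eq:transition} gives
$F(z')-F(z)\le2\beta\sum_{i\in S}t$. Since $D(z')=D(z)\setminus S$,
identity~\eqref{eq:gap} gives
$G(z')\le2\beta\sum_{i\in D(z)\setminus S}u_i$. Add the two inequalities.
\end{proof}

\begin{theorem}[Sharper flip bounds]\label{thm:sharper}
Under Assumption~\ref{ass:polarity}, AVE~\eqref{eq:ave} has a unique
solution. For every initial signature and every choice among ties, both
greedy rules satisfy
\begin{itemize}
 \item[(i)] $K\le s\kappa\bigl(1+\ln\frac{1+r}{1-r}\bigr)$ if
 $r=\|A^{-1}\|_\infty<1$;
 \item[(ii)] $K\le2s\kappa\ln(2\kappa)$, with no further assumption.
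\end{itemize}
\end{theorem}

\begin{proof}
Let $\hat x$ be any solution, and choose $\hat z$ with
$\hat Z\hat x=|\hat x|$. Then $x(\hat z)=\hat x$,
and~\eqref{eq:transition} shows that $\hat z$ maximizes $F$.
By~\eqref{eq:gap}, $D(\hat z)=\varnothing$. Hence $(A-\hat Z)x^*=b$ and
$\hat x=x^*$.

For the bounds, recall that $K=\int_0^\infty W(t)t^{-2}\,dt$, and note
that~\eqref{eq:first} was derived without a norm condition.

(i) By~\eqref{eq:first}, \eqref{eq:truncated}, and
Lemma~\ref{lem:residual},
\[
 W(t)\le\kappa\sum_{i:\ 0<u_i\le Lt}\min\{u_i,t\}.
\]
Each nonzero amplitude $u$ contributes
$\kappa\int_{u/L}^\infty\min\{u,t\}\,t^{-2}\,dt=\kappa(1+\ln L)$.

(ii) By~\eqref{eq:gap}, $G(z)\ge2\alpha\sum_{i\in D(z)}u_i$. Subtracting
this from twice~\eqref{eq:truncated} gives
$G(z)\le2\alpha\sum_{i\in D(z)}(2\kappa\min\{u_i,t\}-u_i)$ whenever
$m(z)\le t$. By~\eqref{eq:first},
\[
 W(t)\le\sum_{i:\ u_i>0}\bigl(2\kappa\min\{u_i,t\}-u_i\bigr)_+ .
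\]
Each nonzero amplitude $u$ now contributes
\[
 \int_{u/(2\kappa)}^{u}\frac{2\kappa t-u}{t^2}\,dt
 +\int_u^\infty\frac{(2\kappa-1)u}{t^2}\,dt=2\kappa\ln(2\kappa). \qedhere
\]
\end{proof}

Part (i) strengthens Theorem~\ref{thm:linear} because $1+\ln L\le L$.
Part (ii) removes the factor $n$ from the bound
$\mathcal O(ns\kappa\log(1+\kappa))$ of \cite[Theorem~A.3]{cx1}. In
particular, the linear order in \cite[Corollary~4.8]{cx1} needs only one
of the two norm conditions imposed there.

\begin{corollary}[A column-norm class]\label{cor:norm}
If $\gamma=\|A^{-1}\|_1<1/2$, then Assumption~\ref{ass:polarity} holds
with $\kappa=1/(1-2\gamma)$, and both greedy rules satisfy
\[
 K\le\frac{2s}{1-2\gamma}\,\ln\frac{2}{1-2\gamma}.
\]
\end{corollary}

\begin{proof}
We verify the assumption as in \cite[Lemma~3.4]{cx1}. The matrix
$A-Z=A(I-A^{-1}Z)$ is nonsingular because $\|A^{-1}Z\|_1<1$. The vector
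$p=p(z)$ satisfies $p-\one=A^{-T}Zp$, so
$\|p-\one\|_\infty\le\gamma(1+\|p-\one\|_\infty)$. We may therefore take
$\alpha=(1-2\gamma)/(1-\gamma)$ and $\beta=1/(1-\gamma)$. Now apply
Theorem~\ref{thm:sharper}(ii).
\end{proof}

\section{Exponential separation and sharpness}\label{sec:lower}
The companion result \cite[Theorem~4.19]{cx1} separates the greedy rules
from the least-index rule, which flips $\min\cV_z$. Exponential
least-index paths for complementarity problems go back to Murty
\cite{murt1978}. We keep the matrix and the binary counter of Chen and
Xia, and their convention $\sgn(0)=1$. Setting their exponentially small
right-hand-side entries to zero makes all signs explicit.

\begin{theorem}[Exponential separation of Chen and Xia]\label{thm:lower}
Fix $0<\eta<1/2$. For each $n\ge2$ there are rational $A$ and $b$ of
encoding length $\mathcal O(n^2)$, with
$\max\{\|A^{-1}\|_1,\|A^{-1}\|_\infty\}<\eta$, such that from
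$z^{(0)}=\sgn(A^{-1}b)$ the least-index rule makes exactly $2^{n-1}-1$
flips and each greedy rule makes exactly one.
\end{theorem}

\begin{proof}
Fix a rational $0<\tau<\eta/2$, let $N=\sum_{i<n}e_ie_{i+1}^T$, and set
\[
 A^{-1}=\tau(I+N),\qquad d=e_n-\tau e_{n-1},\qquad b=Ad.
\]
Both norms equal $2\tau<\eta$. Every entry of $A$ and $b$ is $0$,
$\pm1/\tau$, or $\pm(1+1/\tau)$, which gives the encoding length. The
initial signature is $z^{(0)}=(1,\ldots,1,-1,1)^T$. When $z_n=1$, the
candidate equation $x=d+A^{-1}Zx$ gives
\[
 x_n=\frac1{1-\tau},\qquad
 x_{n-1}=\frac{\tau^2}{(1-\tau)(1-\tau z_{n-1})},\qquad
 x_i=\frac{\tau z_{i+1}x_{i+1}}{1-\tau z_i}\quad(i<n-1).
\]
Thus coordinate $n$ is never flipped, and $i<n$ is mismatched exactly
when $z_iz_{i+1}\cdots z_{n-1}=-1$. Flipping $i=\min\cV_z$ removes $i$
from $\cV_z$, inserts $1,\ldots,i-1$, and leaves the rest of $\cV_z$
unchanged. It therefore lowers $\sum_{j\in\cV_z}2^{j-1}$ by one. This sum
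starts at $2^{n-1}-1$, and the method stops when it reaches zero.

At $z^{(0)}$ we have $|x_i|=\frac{\tau}{1-\tau}|x_{i+1}|<|x_{i+1}|$ for
$i<n-1$. The Gauss--Southwell rule therefore flips coordinate $n-1$ and
stops at the signature $\one$, whose candidate is strictly positive. By
Corollary~\ref{cor:norm} and~\eqref{eq:gap}, $\one$ is the unique
maximizer of $F$, so the steepest rule makes the same flip.
\end{proof}

The three trajectories are determined by finitely many strict
inequalities. They persist if the zeros of $d$ are replaced by
sufficiently small positive numbers.

\begin{remark}[The linear order is sharp]
Take instead $A^{-1}=\tau(I-N)$ and $d=e_n$, so that $z^{(0)}=\one$. The
solution has $x_n^*=1/(1-\tau)$ and $x_i^*=-\tau|x_{i+1}^*|/(1+\tau)<0$
for $i<n$. Every single-flip rule must reverse these $n-1$ signs. This
recovers the lower bound $n-1$ of \cite[Theorem~4.15]{cx1}.
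\end{remark}

\section{Comparison of the proofs and scope}\label{sec:comparison}
All three proofs of the linear bound begin with~\eqref{eq:gain}
and~\eqref{eq:gap}. Table~\ref{tab:comparison} lists what each needs
afterwards.

\begin{table}[ht]
\centering\small
\caption{Steps that follow the potential identities.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}YYYY@{}}
\toprule
Step & \cite[Lemmas 4.5, 4.6]{cx1} & \cite[Lemmas 4.6, 4.8]{cx2} & Section~\ref{sec:linear}\\
\midrule
Comparing amplitudes with mismatches
 & Auxiliary resolvent vector; cases on its extremal coordinate
 & Sign normalization; two error norms; three sign cases
 & Triangle inequality\\
Ordering
 & Amplitudes sorted; gap located among partial sums
 & Largest incorrect amplitude shown to be nonincreasing
 & None\\
Counting
 & Concave piecewise linear function
 & Summation by parts
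 & $\int_a^\infty a\,t^{-2}\,dt=1$\\
Rules covered & Both & Gauss--Southwell & Both\\
\bottomrule
\end{tabularx}
\end{table}

The integral is a continuous relative of the summation by parts in
\cite{cx2}. The saving comes from~\eqref{eq:first}, which looks only at
the first flip below each threshold and so allows the sizes $m_k$ to rise
and fall freely. As a result, the selection rule enters only
through~\eqref{eq:gain}. By~\eqref{eq:transition}, that inequality also
holds for any update that reverses a set of mismatches containing a
largest one. Theorems~\ref{thm:linear} and~\ref{thm:sharper} therefore
bound the number of such updates as well. All counts are in exact
arithmetic.

\section{Conclusion}\label{sec:conclusion}
The linear flip bound of Chen and Xia follows by integrating the single
inequality~\eqref{eq:threshold}. Truncating the gap at the threshold
improves the coefficient and shows that positive polarity with a bounded
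ratio already gives a linear bound. We do not know whether the factor
$\kappa\ln(2\kappa)$ in Theorem~\ref{thm:sharper}(ii) has the best
possible order.

\end{document}
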